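# A short convergence proof for variable Bregman majorization–minimization algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Adly, Chazottes, Chouzenoux, Pesquet and Sureau proved that the iterates of the variable Bregman majorization–minimization algorithm have finite length and converge to a critical point under the Kurdyka–Łojasiewicz (KŁ) property. We give a short, self-contained proof of their theorem. It rests on one observation: in a ball around the current iterate, of radius proportional to the step, no point has a lower objective value than the next iterate. The KŁ inequality, applied at a single point of this ball, bounds the step by a telescoping difference. The proof needs no relative error condition, no uniformized KŁ property, no concavity of the desingularizing function, and no recursion between consecutive step lengths.

## 1 Introduction and related work

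A *majorization–minimization* (MM) algorithm repeatedly minimizes an upper model of the objective $F$. In the scheme of [1], the model is built from a Bregman distance that may change at every iteration. The main result [1, Theorem 4.1] states that, if $F$ has the KŁ property, the iterates $(x^k)_{k\in\mathbb N}$ have finite length and converge to a critical point.

The proof in [1] verifies a sufficient decrease condition and a relative error condition, then invokes the abstract theorem of Bolte, Sabach, Teboulle and Vaisbourd [8, Theorem 6.2]. That theorem belongs to a line of work including [3, 7]. The most concise version known to us is due to Lewis and Tian [12, Theorems 5.4 and 6.5]. All these proofs apply the KŁ inequality at the iterates. The available subgradient at $x^k$ is controlled by the *previous* step, so one obtains a bound on $\|x^{k+1}-x^k\|^2/\|x^k-x^{k-1}\|$, from which the length must then be recovered. This route also requires a concave desingularizing function $\phi$.

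The contributions of this note are the following.

- We reduce the algorithm to one inequality between function values (Proposition 4.1). It gives monotonicity and the criticality of cluster points directly.
- We deduce from the same inequality that, near a cluster point $\bar x$ normalized by $F(\bar x)=0$,
$$\|x^{k+1}-x^k\|\le C\big(\phi(F(x^k))-\phi(F(x^{k+1}))\big).$$
The theorem follows by summation, without concavity of $\phi$ and with a better constant $C$.

The closest earlier argument is that of Bolte, Daniilidis, Ley and Mazet [5, Section 3.4] for the exact proximal point algorithm; see also [11]. A proximal step is a projection onto a sublevel set. Its length is therefore controlled by a characterization of the KŁ inequality through distances between sublevel sets [5, Corollary 4], which rests on [4] and on Ekeland's principle. We take from [5] the idea of comparing a step with the distance to a sublevel set. What we add is that an MM step is such a projection up to a constant factor, and that one minimization over a ball then replaces the characterization. That minimization proves an elementary case of the *decrease principle* of nonsmooth analysis [9, Chapter 3].

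Two-sided quadratic bounds on a model, combined with the KŁ or a related inequality at an auxiliary point, were used by Drusvyatskiy, Ioffe and Lewis [10] to obtain stopping criteria and error bounds. Other ways around the usual relative error condition use the value function of the subproblem [6] or approximate subgradients [14]. Our final localization step is classical [2, 3]. None of these results is invoked in the proofs below.

Section 2 fixes the definitions, and Section 3 recalls the problem and the algorithm. Section 4 proves the theorem and compares the proof with earlier ones. Assumptions are numbered as in [1].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of $\mathbb R^N$ and $B(x,R)$ for the closed ball of center $x$ and radius $R$. The set of proper, lower semicontinuous (lsc), convex functions on $\mathbb R^N$ is $\Gamma_0(\mathbb R^N)$.

### 2.1 The Bregman framework

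A function $h\in\Gamma_0(\mathbb R^N)$ is *Legendre* if it is differentiable and strictly convex on $\operatorname{int}(\operatorname{dom}h)\neq\emptyset$, and $\|\nabla h\|\to+\infty$ at the boundary of this set. Its *Bregman distance* is
$$D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle .$$

### 2.2 Variational analysis

We denote by $\partial F$ the limiting subdifferential of $F$ [13, Definition 8.3], and call $x$ *critical* if $0\in\partial F(x)$. Only one property of $\partial F$ is needed. If $q$ is differentiable at $y$, then
$$q\le F\ \text{ near } y\quad\text{and}\quad q(y)=F(y)\qquad\Longrightarrow\qquad\nabla q(y)\in\partial F(y).\tag{2.1}$$
Indeed, the hypothesis gives $F(x)\ge F(y)+\langle\nabla q(y),x-y\rangle+o(\|x-y\|)$, which is the definition of a Fréchet subgradient.

### 2.3 Kurdyka–Łojasiewicz property

**Definition 2.1 (KŁ property).** A function $F$ has the *KŁ property* at $\bar x\in\operatorname{dom}\partial F$ if there exist $\eta>0$, a neighborhood $U$ of $\bar x$, and $\phi\in\mathcal C^0([0,\eta))\cap\mathcal C^1((0,\eta))$, with $\phi(0)=0$ and $\phi'>0$, such that
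$$y\in U,\quad F(\bar x)<F(y)<F(\bar x)+\eta\qquad\Longrightarrow\qquad\phi'\big(F(y)-F(\bar x)\big)\,d\big(0,\partial F(y)\big)\ge1.\tag{2.2}$$

In [1], $\phi$ must also be concave, so the hypothesis there implies ours.

After decreasing $\eta$, we continue $\phi$ beyond $\eta$ by its tangent line and set $\phi(+\infty)=+\infty$. Thus $\phi$ is an increasing homeomorphism of $[0,+\infty]$, and $\phi^{-1}$ is differentiable on $(0,+\infty)$.

## 3 Mathematical model

### 3.1 Problem formulation

The problem is to minimize $F=f+g$ over $\mathbb R^N$, under the following hypotheses.

> **Assumption 3.1.**
>
> (a) $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is continuously differentiable on the nonempty set $\mathcal D=\operatorname{int}(\operatorname{dom}f)$.
>
> (b) $g\in\Gamma_0(\mathbb R^N)$ and $\operatorname{dom}g\subset\mathcal D$.
>
> (c) $F$ is coercive, bounded below, and continuous on $\operatorname{dom}F=\operatorname{dom}g$.

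> **Assumption 3.2.** For each $z\in\mathcal D$, there is a Legendre function $h_z$ with $\mathcal D\subset\operatorname{int}(\operatorname{dom}h_z)$ such that
> $$(\forall x\in\mathcal D)\qquad f(x)\le Q_f(x,z):=f(z)+\langle\nabla f(z),x-z\rangle+D_{h_z}(x,z).$$

### 3.2 The algorithm

**Algorithm 1 (Variable Bregman MM [1]).** Choose $x^0\in\operatorname{dom}g$ and, for $k\in\mathbb N$, set
$$x^{k+1}=\operatorname*{argmin}_{x\in\mathbb R^N}G_k(x),\qquad G_k=Q_f(\cdot,x^k)+g.$$

The iteration is well defined. The function $G_k$ is the sum of $h_{x^k}$, $g$ and an affine function, so it is lsc and strictly convex on its domain $\operatorname{dom}g$. It is coercive because $G_k\ge F$. Hence it has a unique minimizer, which lies in $\operatorname{dom}g$.

## 4 Convergence analysis

The remaining two hypotheses of [1] are the following.

> **Assumption 4.1.** There exist $\gamma>0$ and $L>0$ such that, for every $k\in\mathbb N$:
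>
> (a) $Q_f(x,x^k)-f(x)\ge\frac\gamma2\|x-x^k\|^2$ for every $x\in\operatorname{dom}g$;
>
> (b) $\nabla f-\nabla h_{x^k}$ is $L$-Lipschitz on every compact subset of $\operatorname{dom}g$.

> **Assumption 4.2.** $F$ has the KŁ property at every point of $\operatorname{dom}\partial F$.

Here $\gamma$ and $L$ are the constants $\underline\gamma$ and $\overline L$ of [1]. All four assumptions are in force from now on.

### 4.1 Comparison inequality

**Proposition 4.1 (Comparison inequality).** *For every $k\in\mathbb N$ and $y\in\mathbb R^N$,*
$$F(x^{k+1})+\frac\gamma2\|x^{k+1}-x^k\|^2\le F(y)+\frac L2\|y-x^k\|^2.\tag{4.1}$$

*Proof.* We may assume $y\in\operatorname{dom}g$. The function $Q_f(\cdot,x^k)-f$ and its gradient vanish at $x^k$. By Assumption 4.1(b), this gradient is $L$-Lipschitz on the segment $[x^k,y]\subset\operatorname{dom}g$. Integrating along the segment gives
$$G_k(y)\le F(y)+\frac L2\|y-x^k\|^2.\tag{4.2}$$
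By Assumption 4.1(a), the left side of (4.1) is at most $G_k(x^{k+1})$, and $G_k(x^{k+1})\le G_k(y)$. ∎

**Remark 4.1.** The function $F$ is lsc, as is also used in [1]. Indeed, let $y_j\to y$ with $F(y_j)\le c$. By (4.2), the values $G_0(y_j)$ are bounded above, so $y\in\operatorname{dom}G_0=\operatorname{dom}F$. Assumption 3.1(c) then gives $F(y)\le c$.

**Proposition 4.2 (Subsequential convergence).** *The sequence $(x^k)_{k\in\mathbb N}$ has a cluster point $\bar x$. This point is critical, and $F(x^k)\downarrow F(\bar x)$.*

*Proof.* Taking $y=x^k$ in (4.1) shows that $F(x^k)$ decreases to a limit $F_\infty$, which is finite since $F$ is bounded below. By coercivity, a subsequence of the iterates converges to some $\bar x$. Lower semicontinuity and (4.1) along this subsequence give
$$(\forall y\in\mathbb R^N)\qquad F(\bar x)\le F_\infty\le F(y)+\frac L2\|y-\bar x\|^2 .$$
The choice $y=\bar x$ yields $F_\infty=F(\bar x)$. Applying (2.1) to $q=F(\bar x)-\frac L2\|\cdot-\bar x\|^2$ yields $0\in\partial F(\bar x)$. ∎

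### 4.2 Step length estimate

Fix such a point $\bar x$, and add a constant to $g$ so that $F(\bar x)=0$. Let $U$, $\eta$ and $\phi$ be given by the KŁ property at $\bar x$. Set
$$R_k=\sqrt{\gamma/L}\;\|x^{k+1}-x^k\|,\qquad C=2\sqrt{L/\gamma}.$$
Then (4.1) reads
$$F(y)\ge F(x^{k+1})+\frac L2\big(R_k^2-\|y-x^k\|^2\big).\tag{4.3}$$

**Proposition 4.3 (Step length).** *If $F(x^k)<\eta$ and $B(x^k,R_k)\subset U$, then*
$$\|x^{k+1}-x^k\|\le C\big(\phi(F(x^k))-\phi(F(x^{k+1}))\big).\tag{4.4}$$

*Proof.* We may assume $R_k>0$. By (4.3), $F\ge F(x^{k+1})\ge0$ on $B=B(x^k,R_k)$, and $F>0$ in the interior of $B$. Let $y$ minimize over $B$ the lsc function
$$\phi\circ F+p,\qquad\text{where}\quad p=\frac{\|\cdot-x^k\|^2}{2R_k},$$
and let $m$ be the minimum value. Then $m\le\phi(F(x^k))$, and hence $F(y)\le F(x^k)<\eta$.

Suppose that $y$ is interior to $B$. Then $m-p(y)=\phi(F(y))>0$, so $q=\phi^{-1}\circ(m-p)$ is defined and differentiable near $y$. By minimality, $q\le F$ near $y$, with equality at $y$. Now (2.1) gives
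$$\phi'(F(y))\,d\big(0,\partial F(y)\big)\le\phi'(F(y))\,\|\nabla q(y)\|=\|\nabla p(y)\|=\frac{\|y-x^k\|}{R_k}<1,$$
which contradicts (2.2).

Therefore $y$ lies on the boundary of $B$, where $p=R_k/2$. It follows that
$$\phi(F(x^{k+1}))+\frac{R_k}2\le m\le\phi(F(x^k)),$$
which is (4.4). ∎

### 4.3 Main convergence result

**Theorem 4.1 (Global convergence).** *Under Assumptions 3.1, 3.2, 4.1 and 4.2, the iterates of Algorithm 1 satisfy*
$$\sum_{k=0}^{+\infty}\|x^{k+1}-x^k\|<+\infty$$
*and converge to a critical point $\bar x$ of $F$. Moreover, for all large $k$,*
$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le2\sqrt{L/\gamma}\;\phi\big(F(x^k)-F(\bar x)\big).\tag{4.5}$$

*Proof.* Keep the notation of Section 4.2. Choose $\varepsilon>0$ with $B(\bar x,2\varepsilon)\subset U$, and set
$$V_k=\|x^k-\bar x\|+C\phi(F(x^k)).$$
By Proposition 4.2, $F(x^k)\to0$ and $\liminf V_k=0$. By (4.3) with $y=x^k$, also $R_k\to0$. We can thus choose $K$ such that $V_K\le\varepsilon$, and such that $F(x^k)<\eta$ and $R_k\le\varepsilon$ for all $k\ge K$.

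If $k\ge K$ and $V_k\le\varepsilon$, then $B(x^k,R_k)\subset U$. So (4.4) holds, and the triangle inequality gives $V_{k+1}\le V_k$. By induction, (4.4) holds for all $k\ge K$.

Summing (4.4) gives (4.5). The sequence therefore has finite length and converges. Its limit is its cluster point $\bar x$, which is critical. ∎

### 4.4 Relation with existing proofs

The table lists the steps of each complete proof, including those inside the abstract theorem on which it relies.

| Step | [1] with [8] | [3] | [12] | Here |
|---|---|---|---|---|
| Relative error bound at the iterates | yes | yes | yes | no |
| Passage to the limit in subgradients or slopes | yes | yes | yes | no |
| Study of the cluster set and uniformized KŁ property | yes | no | yes | no |
| Concavity of $\phi$ | yes | yes | yes | no |
| Recursion between consecutive step lengths | yes | yes | yes | no |
| Induction keeping the iterates near $\bar x$ | no | yes | no | yes |
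| Minimization over a ball | no | no | no | yes |

The classical argument bounds the left side of (4.5) by
$$\|x^k-x^{k-1}\|+\frac{2L}{\gamma}\,\phi\big(F(x^k)-F(\bar x)\big).$$
Estimate (4.5) removes the first term and replaces the ratio $L/\gamma$ by its square root.

**Remark 4.2.** From Proposition 4.2 onward, the proof uses only (4.1) and the fact that $F$ is a coercive, lsc, lower bounded KŁ function. These hypotheses do not imply a relative error condition. For example, take $F=|\cdot|$ on $\mathbb R$, with $x^0=1/4$ and $x^{k+1}=(x^k)^2$. For $0<x\le1/4$ and $y\in\mathbb R$,
$$x^2+(x-x^2)^2\le2x^2\le|y|+2(y-x)^2,$$
so (4.1) holds with $\gamma=2$ and $L=4$. Yet $d(0,\partial F(x^k))=1$ for every $k$, while the steps tend to zero.

On the other hand, (4.1) comes from minimizing the majorant globally. The theorems of [3, 8, 12] also cover descent methods without this feature, and we make no claim about those methods.

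## 5 Conclusion

The convergence theorem of [1] follows, under its original assumptions, from the single comparison inequality (4.1). This inequality provides a ball in which the objective stays at or above its next value, and the KŁ inequality bounds the radius of that ball by a telescoping difference. The same proof applies to any MM scheme whose model error lies between two positive multiples of the squared distance to the current iterate, for any coercive, lsc, lower bounded KŁ objective.
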